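# The Size of Linear Programs for Set-Valued Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision processes with set-valued transitions (MDPSTs) were introduced with a translation into imprecise MDPs that spends $O(n+F)$ linear inequalities on an action with $F$ reachable sets over $n$ states. That translation is not exact, and the obvious exact one spends $N$ inequalities, where $N$ is the total size of the reachable sets. In this paper we: (1) prove that, if each reachable set has a state of its own and any two share at most one state, every exact linear description has at least $(N-3n)/O(\log F)$ inequalities, even with auxiliary variables; (2) raise this bound to $N-n-F$ when the sets also form no cycle of length three or four; (3) give explicit actions with $F=n/2$ that need $\Omega(n^{3/2}/\log n)$ inequalities; and (4) show that linear equations and one semidefinite constraint of order $n+F$ describe any action. The same argument raises the lower bound on the extension complexity of stable set polytopes of $n$-vertex bipartite graphs from $\Omega(n\log n)$ to $\Omega(n^{3/2}/\log n)$ in the worst case.

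## 1 Introduction

In an MDPST, an action draws a *reachable set* at random, and an adversary then picks the successor state inside that set. Trevizan, Cozman and de Barros [2007] proposed this model to unify probabilistic and nondeterministic planning. Their Proposition 1 turns an MDPST into a Markov decision process with imprecise probabilities (MDPIP), using a constant number of inequalities for each state and each reachable set. Their Theorem 2 replaces the resulting linear program by a direct formula, which inspects every member of every reachable set.

We ask how small such a linear program can be. The inequalities of Trevizan *et al.* admit too many distributions, as Example 1 shows. One might hope to repair them with a different system of similar size, perhaps with auxiliary variables. We prove that this is impossible. For a broad class of actions, every exact linear program needs nearly as many inequalities as the direct formula needs comparisons.

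Questions of this kind belong to the theory of extended formulations, and we start from the factorization argument of Yannakakis [1991]. The closest work is by Aprile *et al.* [2017], on stable set polytopes of bipartite graphs with $n$ vertices. They prove a general upper bound of $O(n^2/\log n)$, and a lower bound of $\Omega(n\log n)$ for incidence graphs of projective planes. To our knowledge, the latter is the best previous lower bound for bipartite graphs. Our problem leads to a submatrix of the matrix they study, and we settle their example up to a logarithmic factor.

Counting arguments such as that of Rothvoß [2013] do not help here: when $F\le n$, a program with $O(n)$ inequalities already has as many coefficients as the action has data. A recent preprint [arXiv:2612.14834] proves a near-cubic bound for a different object, the spanning tree polytope. Two older results are close in spirit to ours. Nechiporuk [1969] showed that disjunctions pairwise sharing at most one variable cannot share work in a monotone circuit; our theorem is an analogue for linear programs. Beimel *et al.* [1997] bounded span programs by extracting linearly independent vectors from set systems with small intersections, and our dimension count has a similar flavor.

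Section 2 collects the background. Section 3 identifies the credal set of an action, and Section 4 relates it to a matrix defined by points and lines. Section 5 proves the lower bounds. Section 6 gives explicit examples and the semidefinite description, and Section 7 lists what remains open.

## 2 Background

### 2.1 Varieties of transitions

We fix one state and one action of an MDPST and drop them from the notation. The transition is then given by:

**T1** a state space $\mathcal S$ with $n$ elements,

**T2** a family $\mathbf F$ of $F$ nonempty reachable sets $k\subseteq\mathcal S$, and

**T3** masses $m(k)>0$ that sum to one.

We write $N=\sum_{k\in\mathbf F}|k|$. As in [Trevizan *et al.*, 2007], $\mathcal D(k)$ denotes the states of $k$ that lie in no other reachable set. For a value function $V:\mathcal S\to\mathbb R$, the Bellman equation uses the quantity

$$B(V)=\sum_{k\in\mathbf F}m(k)\max_{v\in k}V(v). \tag{1}$$

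Evaluating it directly takes $N-F$ comparisons.

In an MDPIP [White III and Eldeib, 1994], the transition is a *credal set*, which we take to be a closed convex set of distributions $P$ on $\mathcal S$. The role of (1) is played by the maximum of $P\cdot V$ over this set.

### 2.2 Varieties of descriptions

A *linear description* of a polyhedron $\mathcal P$ is a representation

$$\mathcal P=\{x:\ \exists y\ \ Ax+Cy\le b,\ \ A'x+C'y=b'\}.$$

Its size is the number of inequalities. Equations and auxiliary variables are free, and the coefficients are arbitrary real numbers. The least possible size is the *extension complexity* $\mathrm{xc}(\mathcal P)$.

The *nonnegative rank* $\mathrm{rank}_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$. The following is the easy direction of the theorem of Yannakakis [1991].

**Proposition 1** *Take finitely many points $x$ of $\mathcal P$ and finitely many valid inequalities $c\cdot x\le\delta$, each tight somewhere on $\mathcal P$. The matrix of slacks $\delta-c\cdot x$ has nonnegative rank at most $\mathrm{xc}(\mathcal P)$.*

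**Proof** Fix a smallest description and a feasible $y$ for each chosen point $x$. The maximum of $c\cdot x$ over the description is $\delta$. By linear programming duality there are multipliers $\beta_i\ge0$, depending only on $(c,\delta)$, such that

$$\delta-c\cdot x=\sum_i\beta_i\,(b-Ax-Cy)_i$$

for all feasible $(x,y)$. Each index $i$ contributes one nonnegative matrix of rank at most one. □

## 3 The credal set of a set-valued transition

Let $\mathcal K$ be the set of distributions obtained by dividing each mass among the members of its reachable set [Dempster, 1967]. Thus $P\in\mathcal K$ when there are numbers $y(k,v)$, for $v\in k$, such that

$$\sum_{v\in k}y(k,v)=m(k),\qquad \sum_{k\ni v}y(k,v)=P(v), \tag{2}$$

$$y(k,v)\ge0. \tag{3}$$

The next fact is standard.

**Proposition 2** *The set $\mathcal K$ is the only credal set over which the maximum of $P\cdot V$ equals $B(V)$ for every $V$. Moreover, $\mathrm{xc}(\mathcal K)\le N$.*

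**Proof** The maximum over $\mathcal K$ is attained by sending each mass to a state of largest value in its set, which gives (1). A compact convex set is determined by the maxima of linear functions over it. Finally, (3) consists of $N$ inequalities. □

Trevizan *et al.* use instead the distributions that satisfy

$$m(\{v\})\le P(v)\le\sum_{k\ni v}m(k),\qquad P(\mathcal D(k))\le m(k)\le P(k), \tag{4}$$

where sets outside $\mathbf F$ have mass zero. These $2n+2F$ inequalities hold on $\mathcal K$, but they do not define it.

**Example 1** *Let the reachable sets be $\{1,2\}$, $\{2,3\}$, $\{4,5\}$ and $\{5,6\}$, each with mass $1/4$. The uniform distribution $P$ on $\{1,2,3,5\}$ satisfies (4). If $V$ is the indicator of $\{1,2,3\}$, then $P\cdot V=3/4$, whereas $B(V)=1/2$.*

Their Theorem 2 should therefore be read with $\mathcal K$ as the credal set. By Proposition 2, any exact repair of (4) is a description of $\mathcal K$.

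A *cycle of length $j$* consists of distinct reachable sets $k_1,\dots,k_j$ and distinct states $v_1,\dots,v_j$ with $v_i\in k_i\cap k_{i+1}$, indices taken modulo $j$. Our lower bounds use the following assumptions:

**A1** $\mathcal D(k)\neq\emptyset$ for every reachable set $k$;

**A2** two distinct reachable sets share at most one state;

**A3** there is no cycle of length three or four.

## 4 MDPSTs, incidences and stable sets

Assume A1 and choose a state $d_k\in\mathcal D(k)$ for each $k$. Call the other $n-F$ states *points*, and let $X$ be the set of points. Call the sets $L_k=k\setminus\{d_k\}$ *lines*. Lines with different indices count as different, so there are $F$ of them.

A *flag* is a pair $(L,v)$ with $L$ a line and $v\in L$. There are $E=N-F$ flags. Define a matrix with a row for each flag and a column for each $Z\subseteq X$:

$$M((L,v),Z)=[L\cap Z\ne\emptyset]-[v\in Z]. \tag{5}$$

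Brackets denote truth values, so all entries are $0$ or $1$.

This matrix controls $\mathcal K$ and two related polyhedra. One is the epigraph $\mathcal E=\{(V,t):t\ge B(V)\}$, which arises when a policy is evaluated by a linear program in the variables $V$. The other is $\mathrm{STAB}(G)$, the convex hull of the indicator vectors of stable sets in the bipartite graph $G$ that joins each line to its points. This graph has $n$ vertices and $E$ edges.

**Proposition 3** *Under A1, each of $\mathrm{xc}(\mathcal K)$, $\mathrm{xc}(\mathcal E)$ and $\mathrm{xc}(\mathrm{STAB}(G))$ is at least $\mathrm{rank}_+(M)$.*

**Proof** Write $e_v$ for the unit vector at $v$. The distributions

$$P^0=\sum_k m(k)\,e_{d_k},\qquad P^{k,v}=P^0+m(k)(e_v-e_{d_k})\quad(v\in L_k)$$

belong to $\mathcal K$. For $Z\subseteq X$, let $V_Z$ be the indicator of $Z\cup\{d_k:L_k\cap Z\neq\emptyset\}$. The maximum of $V_Z$ on $k$ is attained at $d_k$. Hence $B(V_Z)=P^0\cdot V_Z$, and

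$$B(V_Z)-P^{k,v}\cdot V_Z=m(k)\,M((L_k,v),Z). \tag{6}$$

Scaling rows by positive numbers does not change nonnegative rank.

For $\mathcal K$, apply Proposition 1 to the points $P^{k,v}$ and the inequalities $P\cdot V_Z\le B(V_Z)$, which are tight at $P^0$. For $\mathcal E$, apply it to the points $(V_Z,B(V_Z))$ and the inequalities $P^{k,v}\cdot V-t\le0$, which are tight at the origin. In both cases the slacks are given by (6).

For $\mathrm{STAB}(G)$, the set $Z$ together with all lines that miss $Z$ is stable. Its slack in the edge inequality $x_L+x_v\le1$ is (5). That inequality is tight at the stable set $\{v\}$. □

## 5 A lower bound for MDPSTs

We can now state the main result.

**Theorem 4** *Consider an action with $F\ge2$ reachable sets and arbitrary positive masses.*

*(a) Under A1 and A2,*
$$\mathrm{xc}(\mathcal K)\ \ge\ \frac{N-F-2n}{4\lceil\log_2F\rceil+210}.$$

*(b) Under A1, A2 and A3,*
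$$\mathrm{xc}(\mathcal K)\ \ge\ N-F-n.$$

*The same bounds hold for $\mathrm{xc}(\mathcal E)$ and $\mathrm{xc}(\mathrm{STAB}(G))$.*

The idea is to test a factorization of $M$ on one column $Z_L\subseteq L$ for each line $L$. The zeros of these columns tie each term of the factorization to a few points and lines. We then show that every flag $(L,v)$ with $v\in Z_L$ uses up one dimension, either among the terms tied to $L$ or among those tied to $v$.

For the rest of this section, assume A1 and A2, and fix a factorization with $R=\mathrm{rank}_+(M)$ terms:

$$M((K,v),Z)=\sum_{i=1}^R\alpha_i(K,v)\,\beta_i(Z),\qquad \alpha_i,\beta_i\ge0. \tag{7}$$

For a line $K$, let $\alpha_i^K\in\mathbb R^K$ be the vector $\alpha_i(K,\cdot)$. Let $U_i$ be the set of lines $K$ with $\alpha_i^K\ne0$. The rows of a line that misses $Z$ vanish in column $Z$, so nonnegativity gives

$$\beta_i(Z)>0\ \Longrightarrow\ \text{every line of }U_i\text{ meets }Z. \tag{8}$$

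We first isolate the dimension count.

**Proposition 5** *Choose a set $Z_L\subseteq L$ for each line $L$. Give each term $i$ a set $H_i$ of points and a set $O_i$ of lines. Suppose that the following condition holds:*

**C** *if $\beta_i(Z_L)>0$ and $K\in U_i\setminus\{L\}$, then $K\in O_i$ or the common point of $K$ and $L$ lies in $H_i$.*

*Then*
$$\sum_L|Z_L|\ \le\ n+\sum_{i=1}^R\bigl(|H_i|+|O_i|\bigr).$$

**Proof** The common point in C exists by (8) and is unique by A2. For each line $K$, let $\mathbf 1_K$ be the all-ones vector and put

$$W_K=\mathrm{span}\bigl(\{\mathbf 1_K\}\cup\{\alpha_i^K:K\in O_i\}\bigr)\subseteq\mathbb R^K.$$

For each point $v$, let $I_v=\{i:v\in H_i\}$. For each line $K$ through $v$, define a linear map $\phi_{v,K}:\mathbb R\times\mathbb R^{I_v}\to\mathbb R^K$ by

$$\phi_{v,K}(\lambda,c)=\lambda e_v+\sum_{i\in I_v}c_i\,\alpha_i^K.$$

To each flag $(L,v)$ with $v\in Z_L$, attach the vector

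$$x_{L,v}=\bigl(1,(\beta_i(Z_L))_{i\in I_v}\bigr).$$

We claim that

$$\phi_{v,K}(x_{L,v})\in W_K\quad\text{for every line }K\ne L\text{ through }v. \tag{9}$$

Indeed, $K\cap Z_L=\{v\}$ by A2, so (7) gives $\sum_i\beta_i(Z_L)\alpha_i^K=\mathbf 1_K-e_v$. Consequently,

$$\phi_{v,K}(x_{L,v})=\mathbf 1_K-\sum_{i\notin I_v}\beta_i(Z_L)\,\alpha_i^K.$$

By C, every nonzero term of the last sum has $K\in O_i$. This proves (9).

Call a flag $(L,v)$ with $v\in Z_L$ *inner* if $\phi_{v,L}(x_{L,v})\in W_L$, and *outer* otherwise.

*Inner flags.* Fix $L$. For $w\in Z_L$ we have $M((L,w),Z_L)=0$, so every product $\alpha_i(L,w)\beta_i(Z_L)$ vanishes. The restriction of $\phi_{v,L}(x_{L,v})$ to $Z_L$ is therefore $e_v$. Thus the inner flags on $L$ give linearly independent vectors of $W_L$. Their number is at most

$$\dim W_L\le1+|\{i:L\in O_i\}|.$$

*Outer flags.* Fix $v$, and suppose that $\sum_L\mu_Lx_{L,v}=0$, where the sum runs over the outer flags at $v$. Take one such flag $(K,v)$, apply $\phi_{v,K}$, and reduce modulo $W_K$. By (9), all summands with $L\ne K$ vanish. Since $(K,v)$ is outer, it follows that $\mu_K=0$. These vectors are therefore linearly independent, and there are at most $1+|I_v|$ outer flags at $v$.

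Summing over the $F$ lines and the $n-F$ points completes the proof. □

By Proposition 3, Theorem 4 follows from the corresponding bounds on $R$. We begin with the simpler case.

**Proof of Theorem 4(b)** We use two consequences of A2 and A3.

(i) *If two distinct lines contain $v$, every line that meets both contains $v$.* Otherwise it is a third line, and it meets the two in points other than $v$. These points are distinct by A2, giving a cycle of length three.

(ii) *At most one line meets both of two disjoint lines $K,K'$.* Suppose that $L\neq L'$ both do. If they meet $K$ in the same point and $K'$ in the same point, they violate A2. If exactly one of these coincidences occurs, we get a cycle of length three. If neither occurs, we get a cycle of length four.

Start with $Z_L=L$ for every line, and with all $H_i$ and $O_i$ empty. Treat each term $i$ as follows.

- If $|U_i|\le1$, put $O_i=U_i$. Condition C is immediate.
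- If $|U_i|\ge2$ and its lines meet pairwise, they have a common point $v$ by (i). Put $H_i=\{v\}$. If $\beta_i(Z_L)>0$, then $L$ contains $v$ by (8) and (i), so C holds.
- Otherwise, choose disjoint $K,K'\in U_i$. If a line $L$ meets both, delete the point of $K\cap L$ from $Z_L$. By (ii), none of the final sets meets both $K$ and $K'$. By (8), $\beta_i$ vanishes on all of them, so C holds vacuously.

Let $R'$ be the number of terms of the last kind. Each deletes at most one point, and each other term has $|H_i|+|O_i|\le1$. Proposition 5 gives

$$E-R'\le n+(R-R').$$

Hence $R\ge E-n=N-F-n$. □

Without A3, we choose the columns at random before deleting points.

**Proof of Theorem 4(a)** Put $h=\lceil\log_2F\rceil\ge1$. Divide the terms into three classes.

- Term $i$ is *small* if $|U_i|\le2h+1$. Put $O_i=U_i$ and $H_i=\emptyset$.
- Term $i$ is *centered* if it is not small and some point $v$ lies on all but at most $h+1$ lines of $U_i$. Fix such a $v$, put $H_i=\{v\}$, and let $O_i$ consist of the lines of $U_i$ that miss $v$.
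- Term $i$ is *spread* otherwise. Then $|U_i|\ge 2h+2$, and every point is missed by at least $h+2$ lines of $U_i$. Put $H_i=O_i=\emptyset$.

In every case $|H_i|+|O_i|\le2h+1$.

The *trace* $\tau_i(L)$ is the set of points of $L$ that lie on some line of $U_i\setminus\{L\}$. By A2 and (8), for $Z\subseteq L$,

$$\beta_i(Z)>0\ \Longrightarrow\ \tau_i(L)\subseteq Z. \tag{10}$$

Call a pair $(i,L)$ *bad* if every line of $U_i$ meets $L$ and, in addition, either $|\tau_i(L)|>h$ or $i$ is spread. The trace of a bad pair is nonempty. We claim that, for each $i$,

$$\sum_{L:\ (i,L)\text{ bad}}2^{-|\tau_i(L)|}\le104. \tag{11}$$

Lines with trace larger than $h$ contribute at most $F\,2^{-h-1}\le1/2$. It remains to count, for a spread term $i$ and $1\le t\le h$, the bad pairs with $|\tau_i(L)|=t$.

Fix $t+2$ lines of $U_i$, independently of $L$. At least $t+1$ of them differ from $L$, and each of those meets $\tau_i(L)$. Two of them must therefore pass through the same point $v_1\in L$. By A2, there are at most $\binom{t+2}{2}$ candidates for $v_1$.

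For each candidate, fix $t+2$ lines of $U_i$ that miss it. The same argument gives a second point $v_2\in L$, different from $v_1$, among at most $\binom{t+2}{2}$ candidates. The two points determine $L$. These pairs thus contribute at most

$$\sum_{t\ge1}\binom{t+2}{2}^{2}2^{-t}=103,$$

where we used $\sum_{t\ge0}\binom{t+2}{2}^2x^t=(1+4x+x^2)/(1-x)^5$. This proves (11).

Now choose a uniformly random subset $Y_L$ of each line $L$. For every bad pair with $\tau_i(L)\subseteq Y_L$, delete one point of $\tau_i(L)$ from $Y_L$. Let $Z_L$ be what remains. By (11), the expected number of deletions is at most $104R$. Some outcome therefore satisfies

$$\sum_L|Z_L|\ge E/2-104R.$$

Fix this outcome. No bad pair has $\tau_i(L)\subseteq Z_L$.

To check C, suppose that $\beta_i(Z_L)>0$. By (10), the pair $(i,L)$ is not bad, and by (8), every line of $U_i$ meets $L$. Hence $i$ is not spread and $|\tau_i(L)|\le h$.

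If $i$ is small, C is immediate. If $i$ is centered at $v$, at least $h+1$ lines of $U_i$ contain $v$. If $v$ were outside $L$, these lines would meet $L$ in distinct points by A2, making the trace larger than $h$. So $v\in L$, and every line of $U_i\setminus\{L\}$ outside $O_i$ meets $L$ at $v$. Thus C holds.

Proposition 5 now gives

$$E/2-104R\le n+(2h+1)R.$$

Therefore $R\ge(E-2n)/(4h+210)$, and $E=N-F$. □

Assumption A1 implies $F\le n$. Once $N/n$ is large, description (2)–(3) is therefore optimal within a factor $O(\log F)$ under A1–A2. Under A1–A3 it is optimal within a factor $1+O(n/N)$.

## 6 Descriptions for MDPSTs

Every bipartite graph without isolated vertices arises as the graph $G$ of an action. Regard one side as points and the other as lines, add a private state to each line, and choose any positive masses. Assumption A2 says that $G$ has no 4-cycle, and A2–A3 together say that its girth is at least ten.

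**Example 2** *For a prime power $q$, the projective plane of order $q$ has $\nu=q^2+q+1$ points and $\nu$ lines of size $q+1$. The resulting action satisfies A1–A2, with $n=2\nu$, $F=\nu$ and $N=\nu(q+2)$. Hence*

$$\frac{\nu(q-4)}{4\lceil\log_2\nu\rceil+210}\ \le\ \mathrm{xc}(\mathcal K)\ \le\ \nu(q+2).$$

*Every exact description needs $\Omega(n^{3/2}/\log n)$ inequalities, while (4) has $3n$. The same lower bound holds for $\mathrm{STAB}(G)$, whose description by edge and nonnegativity inequalities has size $O(n^{3/2})$.*

**Example 3** *For a prime power $q$, there is a $(q+1)$-regular bipartite graph of girth twelve with $\nu=(q^6-1)/(q-1)$ vertices on each side [Benson, 1966]. The resulting action satisfies A1–A3, so*

$$\nu(q-1)\ \le\ \mathrm{xc}(\mathcal K)\ \le\ \nu(q+2).$$

*Thus $\mathrm{xc}(\mathcal K)=(1-o(1))N=\Theta(n^{6/5})$.*

Neither A1 nor A2 can be dropped from Theorem 4(a).

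- **Without A1**, take all pairs of states as reachable sets, with equal masses. Then $N=n(n-1)$, but $\mathcal K$ is an affine image of the permutahedron, which has a description of size $O(n\log n)$ [Goemans, 2015].
- **Without A2**, take the sets $k=\{d_k\}\cup X$ with $|X|=F=n/2$. Then $N>n^2/4$, but $\mathcal K$ consists of the distributions satisfying $P(d_k)\le m(k)$ for all $k$.

The size $O(n+F)$ sought by Trevizan *et al.* can be reached if we leave linear programming. The next construction parallels the semidefinite description of stable set polytopes of perfect graphs [Grötschel *et al.*, 1988]. It needs none of A1–A3.

**Proposition 6** *For any action, $P\in\mathcal K$ if and only if there are real numbers $y(k,v)$ that satisfy (2) and make the matrix*

$$\Lambda=\sum_{k\in\mathbf F}\sum_{v\in k}y(k,v)\,(e_k-e_v)(e_k-e_v)^{\mathsf T}$$

*positive semidefinite. This matrix is indexed by reachable sets and states, so it has order $n+F$.*

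**Proof** If $P\in\mathcal K$, take $y\ge0$. Then $\Lambda$ is a sum of positive semidefinite matrices.

Conversely, suppose that (2) holds and $\Lambda$ is positive semidefinite. Its diagonal entry at $v$ is $P(v)$, so $P\ge0$, and $P$ sums to one by (2). For $T\subseteq\mathcal S$, let $u$ be the indicator of $T$ together with all reachable sets that meet $T$. Then

$$0\le u^{\mathsf T}\Lambda u=\sum_{k:\,k\cap T\ne\emptyset}\ \sum_{v\in k\setminus T}y(k,v)=\sum_{k:\,k\cap T\ne\emptyset}m(k)-P(T).$$

For $V\ge0$, apply this to $T=\{v:V(v)>\theta\}$ and integrate over $\theta\ge0$. We obtain $P\cdot V\le B(V)$, and adding constants extends this to every $V$. By Proposition 2, no hyperplane separates $P$ from $\mathcal K$, so $P\in\mathcal K$. □

## 7 Conclusion

No exact translation of MDPSTs into linear programs uses $O(n+F)$ inequalities for every action. When reachable sets have private states and pairwise share at most one state, and $N$ is large compared with $n$, the description with one inequality for each member of each set is optimal up to a logarithm. Without short cycles, it is asymptotically optimal even in its leading constant. This supports the choice of Trevizan *et al.* to evaluate (1) directly.

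Our bounds concern the size of exact descriptions. They do not cover approximate ones, and they are not bounds on running time. We do not know whether the logarithm in Theorem 4(a) is necessary. For arbitrary actions with $F\le n$, the worst-case exponent of $n$ lies between $3/2$ and $2$, and we leave its value open.
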